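# DISTILLING CONVEX VALIDITY ORACLES INTO GENERATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditioning a generative model on validity removes its hallucinations with the least possible change, but it needs the validity oracle whenever an output is generated. We determine, up to a logarithmic factor in the exponent, the cost of using the oracle only during training. For every log-concave base model on $\mathbb R^d$ and every convex validity set, stochastic gradient descent on a convex objective produces an explicit autoregressive generator. Its hallucination rate is at most $\alpha$, and its valid outputs are within KL divergence $\varepsilon d$ of the conditioned model. When the scales of the instance are polynomial in $d$, training takes time $d^{O(\log(d/(\alpha\varepsilon))/\varepsilon)}$. No capacity assumption or fallback answer is needed, and the base model may be valid with exponentially small probability. Conversely, $(\varepsilon d/\alpha)^{\Omega(1/\varepsilon)}$ queries, and as many bits of description, are necessary. Thus vanishing divergence per coordinate is attainable in quasi-polynomial time and unattainable in polynomial time.

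## 1 INTRODUCTION

Let $p$ be a base model on $\mathbb R^d$, let $V$ be the set of valid outputs, and let $S=\mathbb R^d\setminus V$. For a distribution $q$, write $q^V$ for $q$ conditioned on $V$, and call $q(S)$ its hallucination rate. Every $q$ supported on $V$ satisfies

$$\mathrm{KL}(q\|p)=\Delta+\mathrm{KL}(q\|p^V),\qquad \Delta=\log\frac1{p(V)}.$$

The ideal correction of $p$ is therefore $p^V$. Rejection sampling and Markov chains generate from $p^V$ by consulting a validity oracle for each output. In the model of Hanneke et al. (2018), that oracle is available during training and absent afterwards. We ask for an explicit generator $q$, making no oracle calls, such that

$$q(S)\le\alpha,\qquad \mathrm{KL}(q^V\|p^V)\le\varepsilon d. \tag{1}$$

Here $\varepsilon$ is the divergence per coordinate. The benchmark is the best valid distribution of any form.

**Why likelihood alone is not enough.** Our starting point is Anonymous (2026), which minimizes negative log-likelihood (NLL) under a hallucination constraint in an exponential family. Its capacity assumption, *powerfulness*, forces the constrained optimum to lie within $\log(1/\alpha)$ nats of the unconstrained one. The construction given there to obtain powerfulness moves invalid mass to one fixed valid output.

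When $p(V)$ is small, such a model returns that output most of the time. Likelihood barely registers this collapse, since any mixture that gives $p$ weight $\alpha$ loses at most $\log(1/\alpha)$ nats on every data set. Criterion (1) excludes it.

**Why a simple family is not enough.** Refitting the mean and covariance can fail badly, even on a cube.

**Claim 1 (Gaussian corrections).** *Let $p=\mathcal N(0,I_d)$ and $V=[-1,1]^d$, so that $\Delta\le d$. Every Gaussian $q$ with $q(S)\le1/2$ has $\mathrm{KL}(q\|p)\ge\frac d2\log\log d-O(d)$.*

Appendix D gives the calculation. Learning $V$ and filtering is also too expensive, because convex sets have infinite VC dimension.

**Hardness and the accuracy requirement.** The next theorem applies to every representation of the generator and allows unlimited computation. Write $B(r)$ for the centered ball of radius $r$.

**Theorem 2 (Cost of distillation).** *Let $c=10^{-5}$ and $p=\mathcal N(0,I_d)$. Suppose that*

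$$\varepsilon\le c,\qquad \varepsilon d\ge1/c,\qquad \alpha\le1/8,\qquad \log(\varepsilon d/\alpha)\le\varepsilon d,$$

*and put $Q=(\varepsilon d/\alpha)^{c/\varepsilon}$. There is a random closed convex set $V$, with $B(1/d)\subseteq V\subseteq B(1)$, such that any fixed collection of at most $2^Q$ distributions contains a solution of (1) with probability less than $1/4$.*

*Consequently, descriptions of $Q$ bits do not suffice for all such $V$. Every algorithm making at most $Q$ validity queries succeeds with probability less than $1/4$ on some such $V$.*

The proof is in Appendix C. In particular, a constant total divergence requires exponentially many queries. So does a hallucination rate of exactly zero at a small constant $\varepsilon$.

**Our result.** Theorem 7 nearly matches this bound for every convex $V$ and every log-concave $p$. The generator is an autoregressive flow built from polynomials of degree $O(\log(d/(\alpha\varepsilon))/\varepsilon)$. It is trained on its own samples, with a penalty on the invalid ones.

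Let $Q^\star$ be the optimal number of queries for the class of instances in Theorem 2. For $\varepsilon\ge d^{-0.9}$, the two theorems give

$$\Omega\!\left(\frac{\log(d/\alpha)}{\varepsilon}\right)\le\log Q^\star\le O\!\left(\frac{\log(d/\alpha)}{\varepsilon}\,\log d\right).$$

At an inverse-polynomial hallucination rate, divergence $d/\log d$ is reached in time $d^{O(\log^2d)}$. No generator of polynomial size reaches divergence $o(d)$ on all convex sets.

The result also bounds likelihood. Run the algorithm with rate $\alpha/2$, and form the mixture $(1-\alpha/2)q+(\alpha/2)p$. It has rate at most $\alpha$ and divergence at most $\Delta+\varepsilon d$ from $p$. Its NLL on any data exceeds that of $p$ by at most $\log(2/\alpha)$. In this way a nearly ideal generator replaces the fixed fallback answer.

### 1.1 Technical approach

Let $T$ be the Knothe–Rosenblatt map that sends a standard Gaussian to $p^V$. This map can be as complicated as $V$, and we have no bound on its derivatives. We replace it by the average

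$$u(z)=\mathbb E\,T\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z'\big),\qquad Z'\sim\mathcal N(0,I_d).$$

We never show that $u$ is close to $T$. Instead, averaging preserves the three properties that matter:

- The values of $u$ are valid, because $V$ is convex.
- Their expected NLL under $p$ does not increase, because $p$ is log-concave.
- Their entropy falls by at most $td$, because the log-determinant is concave on triangular matrices with positive diagonal.

The Hermite coefficients of $u$ decay exponentially in the degree. A low-degree truncation is therefore accurate enough to stay inside $V$ with high probability. The same three convexity properties make training a convex program in the coefficients, so the algorithm never computes $T$ or samples $p^V$.

For the lower bound, we cut a ball with many random halfspaces. A generator that does not know the cuts must retreat toward the center, which costs entropy in every coordinate.

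### 1.2 Related work

Hanneke et al. (2018) compete with the best valid member of a given class, using a fallback point. Rittler & Chaudhuri (2024) obtain query bounds when the validity set belongs to a VC class. Anonymous (2026) gives efficient optimization for arbitrary validity sets in powerful exponential families. From that paper we take the plan of establishing capacity and then running projected stochastic gradient descent (PSGD) on the model's own invalid outputs. We restrict the validity set to be convex, and remove both the capacity assumption and the restriction on the benchmark.

Learning convex sets to constant error under the Gaussian measure takes $2^{\widetilde\Theta(\sqrt d)}$ queries (Klivans et al., 2008). That guarantee is vacuous when $p(V)$ is small. Estimating the uniform distribution on a convex body to fixed accuracy takes exponentially many samples (Kur et al., 2019). Our hard sets adapt the random polytopes of Nazarov (2003).

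Triangular maps are due to Rosenblatt (1952) and Knothe (1957). El Moselhy & Marzouk (2012) fit polynomial transport maps, and Kim et al. (2013) observed that the KL objective is convex for log-concave targets. Zech & Marzouk (2022) prove approximation rates for analytic densities. Our degree bound is logarithmic in the dimension and allows an arbitrary convex boundary.

Noise followed by Hermite truncation is a standard tool in learning theory (O'Donnell, 2014). Its degree-one version for maps into normed spaces underlies the work of Figiel & Tomczak-Jaegermann (1979) and Pisier (1982). Their estimates place a Gaussian mostly inside any symmetric convex body, at an entropy loss of $O(d\log\log d)$. Higher-degree triangular maps reduce this loss to $\varepsilon d$, with no symmetry required.

## 2 MODEL AND ORACLE ACCESS

Fix $d\ge2$ and a known scale $R\ge2$. The validity set is closed and convex. The base model has density $p=e^{-\psi}$ with $\psi$ convex. We assume

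$$B(1/R)\subseteq V\subseteq B(R),\qquad |\psi(0)|\le R,\qquad |\nabla\psi(x)|\le R(1+|x|), \tag{2}$$

where $\nabla\psi$ denotes any subgradient. The standard Gaussian meets the conditions on $\psi$ when $R\ge d$.

The algorithm may evaluate $\nabla\psi$ and query $\mathbf 1_S$. We count oracle calls, Gaussian draws and real arithmetic operations.

We use the following result of Grötschel et al. (1988, Theorem 4.3.13). A convex function can be minimized over a convex body given by a membership oracle and known inner and outer balls, in time polynomial in the dimension and in the logarithms of the scales and the inverse accuracy. In particular, the projection of $x$ onto $V$ can be found to Euclidean error $\theta$ at cost polynomial in $d$ and $\log(R(1+|x|)/\theta)$.

Throughout, $Z\sim\mathcal N(0,I_d)$, $\|g\|^2=\mathbb E|g(Z)|^2$, and $a_-=\max\{-a,0\}$. By (2) and Cauchy–Schwarz,

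$$|\mathbb E\psi(f(Z))-\mathbb E\psi(g(Z))|\le R\,(1+\|f\|+\|g\|)\,\|f-g\|. \tag{3}$$

Hence $|\mathbb E\psi(g(Z))|\le2R^3$ whenever $\|g\|\le R$. Constant maps give $|\psi|\le 2R^3$ on $V$. Since $V$ contains a cube of side $1/(R\sqrt d)$,

$$\Delta\le2R^3+d\log(R\sqrt d). \tag{4}$$

**Definition 3 (Flows).** A Borel map $g:\mathbb R^d\to\mathbb R^d$ is *triangular* if each $g_i$ depends only on $z_1,\dots,z_i$. It is a *flow* if, in addition, each $g_i$ is continuously differentiable in $z_i$ with $\partial_ig_i>0$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a flow, substitution one coordinate at a time shows that $g(Z)$ has density $\prod_i\phi(z_i)/\partial_ig_i(z)$ at $g(z)$. If $\|g\|<\infty$ and each $\log\partial_ig_i$ is integrable, the KL divergence of this law from $p$ is

$$\mathcal E(g)=\mathbb E\psi(g(Z))-\sum_{i=1}^d\mathbb E\log\partial_ig_i(Z)-H_d,\qquad H_d=\frac d2\log(2\pi e). \tag{5}$$

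## 3 NOISE AVERAGING AND LOW-DEGREE ESTIMATES

**Lemma 4 (The ideal flow).** *There is a flow $T$ with values in $V$ such that $T(Z)\sim p^V$, each $\log\partial_iT_i$ is integrable, and $\mathcal E(T)=\Delta$.*

This is the Knothe–Rosenblatt map. Appendix A checks the integrability.

For $t>0$, define the Ornstein–Uhlenbeck operator by $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}Z)$. It preserves Gaussian expectations.

**Lemma 5 (Averaging preserves validity and entropy).** *The map $u=P_tT$ is a smooth flow with values in $V$, and $\mathcal E(u)\le\Delta+td$.*

*Proof.* The map $u$ is triangular. It is smooth because it is a rescaled Gaussian convolution of a bounded map. Its values are averages of points of $V$, so they lie in $V$. Jensen's inequality gives $\psi(u)\le P_t(\psi\circ T)$, and hence $\mathbb E\psi(u)\le\mathbb E\psi(T)$.

The difference quotients of $T_i$ in $z_i$ are nonnegative. Fatou's lemma therefore gives

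$$\partial_iu_i\ge e^{-t}P_t(\partial_iT_i)>0.$$

By concavity of the logarithm, $\log\partial_iu_i\ge-t+P_t(\log\partial_iT_i)$. Also $\mathbb E\partial_iu_i=\mathbb E[Z_iu_i]\le R$, so $\log\partial_iu_i$ is integrable. Taking expectations,

$$\mathbb E\log\partial_iu_i\ge\mathbb E\log\partial_iT_i-t.$$

Summing over $i$ in (5) proves the lemma. □

Let $h_{\mathbf a}$, for $\mathbf a\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $|\mathbf a|$ be the total degree. They satisfy $P_th_{\mathbf a}=e^{-t|\mathbf a|}h_{\mathbf a}$ and $\partial_ih_{\mathbf a}=\sqrt{a_i}\,h_{\mathbf a-e_i}$.

**Lemma 6 (Truncation).** *Let $u^{\le k}$ be the part of the Hermite expansion of $u$ of degree at most $k$. It is triangular, $\|u^{\le k}\|\le R$, and*

$$\max\Big\{\|u-u^{\le k}\|^2,\ \sum_i\|\partial_iu_i-\partial_iu^{\le k}_i\|^2\Big\}\le\frac{R^2e^{-tk}}t.$$

*Proof.* Write $T=\sum_{\mathbf a}T_{\mathbf a}h_{\mathbf a}$, where $\sum_{\mathbf a}|T_{\mathbf a}|^2\le R^2$. The expansion of $T_i$ involves only the first $i$ variables. This gives the first two claims. By Parseval's identity, both quantities in the maximum are at most

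$$\sum_{|\mathbf a|>k}|\mathbf a|\,e^{-2t|\mathbf a|}\,|T_{\mathbf a}|^2.$$

Now use $je^{-tj}\le1/t$. □

## 4 OPTIMIZATION OVER POLYNOMIAL FLOWS

**Theorem 7 (Distilling a convex validity oracle).** *Assume (2), and fix $\alpha,\varepsilon,\delta\in(0,1)$. Put*

$$M=\frac{100\,dR}{\alpha\varepsilon\delta},\qquad k=\Big\lceil\frac{100\log M}{\varepsilon}\Big\rceil.$$

*There is a randomized algorithm, with expected time and query cost $d^{O(k)}$, that returns a flow $G$ specified by $d$ polynomials of degree at most $k$. With probability at least $1-\delta$, the law $q$ of $G(Z)$ satisfies*

$$q(S)\le\alpha,\qquad \mathrm{KL}(q\|p)\le\Delta+\varepsilon d,\qquad \mathrm{KL}(q^V\|p^V)\le\varepsilon d. \tag{6}$$

*Sampling from $q$ and evaluating its density require no access to $V$ or $\psi$.*

**The role of the assumptions.** Convexity of $V$ and $\psi$ gives both the capacity of the family and the convexity of training. The scale $R$ enters the degree only through its logarithm. The boundary of $V$ may have any number of facets. The base model need not be strongly log-concave, so it may be constant on $V$. In that case $q^V$ has entropy at least $\log\mathrm{vol}(V)-\varepsilon d$.

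We use the parameters

$$t=\varepsilon/4,\qquad \eta=M^{-4},\qquad \tau=M^{-8},\qquad \Lambda=M^{19},\qquad V'=(1-\eta)V.$$

Note that $d,R\le M/200$ and $1/t\le M$. Convexity gives $V'+B(\eta/R)\subseteq V$. Thus

$$x\in S\quad\Longrightarrow\quad \mathrm{dist}(x,V')\ge M^{-5}. \tag{7}$$

### 4.1 The convex objective and the capacity bound

Let $\mathcal C$ be the set of triangular polynomial maps $g$ of degree at most $k$ with $\|g\|\le R$. In Hermite coefficients, $\mathcal C$ is a Euclidean ball.

Members of $\mathcal C$ need not be flows, so we extend the logarithm by its tangent line at $\tau$:

$$\ell(a)=\begin{cases}\log a,&a\ge\tau,\\ \log\tau+(a-\tau)/\tau,&a<\tau.\end{cases}$$

This function is concave, increasing and $1/\tau$-Lipschitz. It satisfies $\ell(a)\ge\log a$ for $a>0$, and $\ell(a)\le\log\max\{a,\tau\}$ for all $a$. Define $\mathcal F=\mathcal F_0+\Lambda\mathcal P$, where

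$$\mathcal F_0(g)=\mathbb E\Big[\psi(g)-\sum_i\ell(\partial_ig_i)\Big]-H_d,\qquad \mathcal P(g)=\mathbb E\Big[\mathrm{dist}(g,V')^2+\sum_i(\partial_ig_i)_-^2\Big].$$

Both $g(z)$ and $\partial_ig_i(z)$ are linear in the coefficients, so $\mathcal F$ is convex.

**Proposition 8 (Capacity).** $\min_{\mathcal C}\mathcal F\le\Delta+td+2/M$.

*Proof.* The flow $v=(1-\eta)u$ takes values in $V'$. By (3) and Lemma 5,

$$\mathcal F_0(v)\le\mathcal E(v)\le\mathcal E(u)+3R^3\eta+2d\eta\le\Delta+td+1/M.$$

Set $g^\circ=(1-\eta)u^{\le k}\in\mathcal C$ and $\omega=M^{-11}$. Since $e^{-tk}\le M^{-25}$, the bound in Lemma 6 is at most $\omega^2$. The map $v$ has values in $V'$ and positive diagonal derivatives, so $\mathcal P(g^\circ)\le2\omega^2$. Using (3) and the Lipschitz bound on $\ell$,

$$\mathcal F(g^\circ)-\mathcal F_0(v)\le3R^2\omega+\frac{\sqrt d\,\omega}\tau+2\Lambda\omega^2\le\frac1M.\qquad\square$$

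---

**Algorithm 1** PSGD on the generator's own outputs

**Require:** Number of iterations $N$, step size $s$, projection accuracy $\theta$.

1. Set $g^{(1)}=0$.
2. **for** $j=1,\dots,N$ **do**
3. &emsp;Draw $z\sim\mathcal N(0,I_d)$ and generate $x=g^{(j)}(z)$.
4. &emsp;Query $x/(1-\eta)$. If it is valid, put $y=x$. Otherwise let $y$ be the projection of $x$ onto $V'$, computed to error $\theta$.
5. &emsp;Form the subgradient $\xi_j$ of the integrand of $\mathcal F$ at $z$, using $2(x-y)$ as the gradient of the squared distance.
6. &emsp;Set $g^{(j+1)}=\Pi_{\mathcal C}(g^{(j)}-s\xi_j)$.
7. **end for**
8. **return** $g=N^{-1}\sum_{j=1}^Ng^{(j)}$.

---

**Lemma 9 (Optimization error).** *For suitable $N$, $s$ and $\theta$, Algorithm 1 has expected cost $d^{O(k)}$. With probability at least $1-\delta$, its output satisfies $\mathcal F(g)\le\min_{\mathcal C}\mathcal F+1/M$.*

Appendix B gives the parameters and the proof.

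### 4.2 Restoring invertibility

The polynomial $g$ may fold space onto itself, in which case formula (5) does not apply. We return the map

$$G_i(z)=g_i(z_{<i},0)+\int_0^{z_i}\max\{\partial_ig_i(z_{<i},w),\tau\}\,\mathrm dw. \tag{8}$$

For fixed $z_{<i}$, this is an increasing piecewise polynomial in $z_i$. Evaluating or inverting it requires only the real roots of univariate polynomials of degree at most $k$.

**Lemma 10 (Rectification).** *The map $G$ is a flow, $\log\partial_iG_i\ge\ell(\partial_ig_i)$, and*

$$\|G-g\|^2\le2d\tau^2+2\mathcal P(g).$$

*Proof.* The first two claims follow from $\partial_iG_i=\max\{\partial_ig_i,\tau\}$.

For the third, let $F\in C^1(\mathbb R)$ have $F(0)=0$ and a derivative of polynomial growth. Restrict $F$ to either half-line and extend it to an odd function, which has Gaussian mean zero. Applying the Gaussian Poincaré inequality to the two extensions and averaging gives $\mathbb EF(Z_1)^2\le\mathbb EF'(Z_1)^2$.

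Apply this to $G_i-g_i$ with $z_{<i}$ fixed. That function vanishes at $z_i=0$, and its derivative lies in $[0,\tau+(\partial_ig_i)_-]$. Integrate over $z_{<i}$ and sum over $i$. □

### 4.3 Deriving the three guarantees

We now prove Theorem 7. On the event of Lemma 9, Proposition 8 gives

$$\mathcal F(g)\le\Delta+td+3/M. \tag{9}$$

**The penalty is small.** Jensen's inequality and Gaussian integration by parts give

$$\mathbb E\ell(\partial_ig_i)\le\ell(\mathbb E[Z_ig_i])\le\log R.$$

Thus $\mathcal F_0(g)\ge-2R^3-d\log R-H_d$. Together with (4) and (9), this gives $\Lambda\mathcal P(g)\le M^3$. By Lemma 10,

$$\mathcal P(g)\le M^{-16},\qquad \|G-g\|^2\le M^{-15}.$$

**The hallucination rate.** The triangle inequality gives

$$\mathbb E\,\mathrm{dist}(G(Z),V')^2\le2M^{-16}+2M^{-15}\le M^{-14}.$$

By (7) and Markov's inequality, $\beta:=q(S)\le M^{-4}\le\alpha$.

**Divergence from the base model.** Since $G$ is a flow, (5) applies. By (3), Lemma 10 and (9),

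$$\mathrm{KL}(q\|p)=\mathcal E(G)\le\mathcal F_0(g)+R(2+2R)M^{-7}\le\Delta+td+4/M.$$

This is at most $\Delta+\varepsilon d$.

**Divergence from the ideal correction.** Apply the chain rule to the partition $\{V,S\}$ and drop nonnegative terms:

$$\mathrm{KL}(q\|p)\ge(1-\beta)\big[\mathrm{KL}(q^V\|p^V)+\Delta\big]+\beta\log\beta+(1-\beta)\log(1-\beta).$$

The binary entropy of $\beta$ is at most $2\sqrt\beta\le1/M$. Also $\beta\Delta\le1/M$ by (4). Hence

$$(1-\beta)\,\mathrm{KL}(q^V\|p^V)\le td+6/M\le\varepsilon d/2.$$

This proves the last guarantee in (6). □

**Scope.** The theorem requires a convex validity set, a log-concave base model and a noiseless oracle. It controls divergence per coordinate, which does not imply closeness in total variation. A factor $\log d$ separates the exponents in Theorems 2 and 7. In particular, we do not know whether polynomial time suffices for each fixed $\varepsilon$.

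## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Reducing hallucinations in generative models through truncated statistics. Submission to ICLR 2027, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

T. El Moselhy and Y. Marzouk. Bayesian inference with optimal maps. *Journal of Computational Physics*, 231, 2012.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33, 1979.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Hanneke, A. T. Kalai, G. Kamath, and C. Tzamos. Actively avoiding nonsense in generative models. In *COLT*, 2018.

S. Kim, R. Ma, D. Mesa, and T. Coleman. Efficient Bayesian inference methods via convex optimization and optimal transport. In *ISIT*, 2013.

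A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.

G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer, 2003.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115, 1982.

N. Rittler and K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. In *NeurIPS*, 2024.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

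J. Zech and Y. Marzouk. Sparse approximation of triangular transports, Part I: The finite-dimensional case. *Constructive Approximation*, 55, 2022.

## A CONSTRUCTION OF THE IDEAL FLOW

*Proof of Lemma 4.* Let $\nu_i$ be the density of the first $i$ coordinates under $p^V$, with $\nu_0=1$. It is bounded and has bounded support. By Prékopa's theorem it is log-concave. It is therefore continuous and positive on the projection $\Omega_i$ of the interior of $V$.

For $x_{<i}\in\Omega_{i-1}$, the conditional density $\nu_i(x_{<i},\cdot)/\nu_{i-1}(x_{<i})$ is continuous and positive on an open interval, and vanishes outside its closure. Let $F_i(\cdot\mid x_{<i})$ be its distribution function. Define successively

$$T_i(z)=F_i^{-1}\big(\Phi(z_i)\mid T_{<i}(z)\big).$$

Then $T_{\le i}(z)\in\Omega_i$ and $T(Z)\sim p^V$. Moreover,

$$\partial_iT_i(z)=\phi(z_i)\,\frac{\nu_{i-1}(T_{<i}(z))}{\nu_i(T_{\le i}(z))},$$

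which is positive and continuous in $z_i$. Each $\int\nu_i|\log\nu_i|$ is finite because $\nu_i$ is bounded with bounded support. Hence $\log\partial_iT_i$ is integrable. Formula (5) now gives $\mathcal E(T)=\mathrm{KL}(p^V\|p)=\Delta$. □

## B GRADIENT STEPS AND QUERY COUNTS

*Proof of Lemma 9.* Let $\mathbf h(z)$ list the $n=\binom{d+k}k\le(d+1)^k$ Hermite polynomials of degree at most $k$. Put $a_i=\partial_ig_i(z)$. The block of the stochastic subgradient $\xi$ belonging to $g_i$ is

$$\big[\partial_i\psi(x)+2\Lambda(x_i-y_i)\big]\mathbf h(z)-\big[\ell'(a_i)+2\Lambda(a_i)_-\big]\partial_i\mathbf h(z),$$

restricted to polynomials in the first $i$ variables.

**Second moment.** Let $J(z)^2=|\mathbf h(z)|^2+\sum_i|\partial_i\mathbf h(z)|^2\ge1$. Then $|x|,|a_i|\le RJ(z)$. Since $0\in V'$, we also have $|x-y|\le|x|+\theta$. For $\theta\le1$ it follows that $|\xi|\le M^{O(1)}J(z)^2$.

Gaussian hypercontractivity states that $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ for polynomials $f$ of degree at most $k$ (O'Donnell, 2014, Chapters 9 and 11). With Minkowski's inequality, this gives

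$$\mathbb EJ^4\le9^k(\mathbb EJ^2)^2\le9^kn^2(k+1)^2.$$

Since $M\le e^k$ and $d\ge2$, there is an explicit $\Gamma=d^{O(k)}$ with $\mathbb E|\xi|^2\le\Gamma^2$ throughout $\mathcal C$.

**Bias and convergence.** With an exact projection, $\mathbb E\xi$ is a subgradient of $\mathcal F$. The projection error adds a bias of norm at most $2\Lambda\theta\sqrt n$. Let $g^\star$ minimize $\mathcal F$ on $\mathcal C$. Projection onto $\mathcal C$ does not increase distances, so

$$\mathbb E\|g^{(j+1)}-g^\star\|^2\le\mathbb E\|g^{(j)}-g^\star\|^2-2s\,\mathbb E[\mathcal F(g^{(j)})-\mathcal F(g^\star)]+8sR\Lambda\theta\sqrt n+s^2\Gamma^2.$$

Sum over $j$, use convexity at the average, and take $s=R/(\Gamma\sqrt N)$. This yields

$$\mathbb E[\mathcal F(g)-\mathcal F(g^\star)]\le\frac{R\Gamma}{\sqrt N}+4R\Lambda\theta\sqrt n.$$

Choose $N=\lceil4R^2\Gamma^2M^4\rceil$ and $\theta=(8R\Lambda M^2\sqrt n)^{-1}$. The expected error is then at most $M^{-2}$. By Markov's inequality, the error exceeds $1/M$ with probability at most $1/M\le\delta$.

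**Cost.** There are $N=d^{O(k)}$ iterations. Each uses $d^{O(k)}$ arithmetic operations and at most one projection onto $V'$. Since $\mathbb E|x|^2\le R^2$, that projection has expected cost polynomial in $d$ and $k$. □

## C THE LOWER BOUND

We prove Theorem 2. Let $U$ be the uniform distribution on $B(1)$, and let $\overline\Phi=1-\Phi$. Set

$$m=\varepsilon d,\qquad L=\log\frac m\alpha,\qquad b^2=\frac{L}{1000\,\varepsilon},\qquad b'=be^{102\varepsilon},\qquad N=\Big\lceil\frac m{\overline\Phi(b)}\Big\rceil.$$

The hypotheses give $L\ge13$ and $100L\le b^2\le d/1000$. Draw independent $a_1,\dots,a_N\sim\mathcal N(0,I_d)$ and define

$$V=\{x\in B(1):\langle a_j,x\rangle\le b\text{ for all }j\}.$$

Since $N\le e^d$ and $\Pr(|a_j|>d)\le2^{d/2}e^{-d^2/4}$, we have $B(1/d)\subseteq V$ with probability at least $0.99$. We condition on this event only at the end.

For $x\ge1$ we have $\phi(x)/\overline\Phi(x)\le2x$. Also $b'^2-b^2\le408\varepsilon b^2\le L/2$. Hence $\overline\Phi(b')\ge e^{-L/2}\overline\Phi(b)$, and

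$$N\overline\Phi(b)\le2m,\qquad N\overline\Phi(b')\ge\sqrt{m\alpha}\ge32\alpha. \tag{10}$$

Define the cones $C(a,r)=\{x:\langle a,x\rangle>r|x|\}$, and put $\kappa=2e^{-b^2/6}$.

**Lemma 11 (One random cut).** *Let $\mu$ be a probability measure with $\mathrm d\mu/\mathrm dU\le e^{d/16}$. For $r\ge b$ and $a\sim\mathcal N(0,I_d)$,*

$$\mathbb E\,\mu(C(a,r))=\overline\Phi(r),\qquad \mathbb E\,\mu(C(a,r))^2\le\kappa\,\overline\Phi(r).$$

*Proof.* Each nonzero point lies in the cone with probability $\overline\Phi(r)$. This gives the first identity.

Let $x,y$ be the directions of two independent draws from $\mu$. The cap $\{y:\langle x,y\rangle>1/2\}$ has uniform measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). Thus $\langle x,y\rangle>1/2$ with probability at most $e^{-d/16}\le e^{-b^2/6}$. In that case, both points lie in the cone with probability at most $\overline\Phi(r)$.

Otherwise $|x+y|\le\sqrt3$, and both lie in the cone with probability at most

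$$\overline\Phi(2r/\sqrt3)\le e^{-r^2/6}\,\overline\Phi(r).$$

Here we used that $e^{r^2/2}\overline\Phi(r)$ is decreasing. Adding the two cases proves the bound. □

**Lemma 12 (The valid set remains large).** *With probability at least $0.89$, $U(V)\ge e^{-40m}$.*

*Proof.* Let $V_j$ be the set after $j$ cuts, and let $f_j=1-U(V_j)/U(V_{j-1})$. The points removed by cut $j$ lie in $C(a_j,b)$, so $\mathbb Ef_j\le\overline\Phi(b)$. By (10) and Markov's inequality, $\sum_jf_j\le20m$ with probability at least $0.9$.

If $U(V_{j-1})\ge e^{-d/16}$, Lemma 11 applies to the uniform measure on $V_{j-1}$. The conditional probability that $f_j>1/2$ is then at most $4\kappa\overline\Phi(b)$. The probability that this occurs at any such step is at most $8\kappa m\le16e^{-15L}\le0.01$.

Outside these two failure events, induction on $j$ gives $f_j\le1/2$ and

$$U(V_j)\ge\exp\Big(-2\sum_{i\le j}f_i\Big)\ge e^{-40m}\ge e^{-d/16}.\qquad\square$$

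**Lemma 13 (A fixed generator meets the cuts).** *Fix a probability measure $\mu$ supported on $\{e^{-102\varepsilon}\le|x|\le1\}$, with $\mathrm d\mu/\mathrm dU\le e^{d/16}$. Then*

$$\Pr(\mu(S)\le4\alpha)\le e^{-10Q}.$$

*Proof.* On the support of $\mu$, every point of $C(a_j,b')$ is invalid. Let $W_j$ be the $\mu$-mass of this cone outside all earlier cones, so that $\mu(S)\ge\sum_jW_j$. Put $\pi=\overline\Phi(b')$.

While $\sum_{i<j}W_i\le4\alpha\le1/2$, at least half of the mass is uncovered. Conditionally on such a history, $\mathbb EW_j\ge\pi/2$, and Lemma 11 gives $\mathbb EW_j^2\le\kappa\pi$. Take $\lambda=1/(2\kappa)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E\big[e^{-\lambda W_j}\mid a_1,\dots,a_{j-1}\big]\le e^{-\lambda\pi/4}$$

on those histories. Iterating this bound and using (10),

$$\Pr\Big(\sum_jW_j\le4\alpha\Big)\le e^{4\alpha\lambda-N\lambda\pi/4}\le e^{-4\alpha\lambda}=\exp\big(-\alpha e^{b^2/6}\big).$$

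Finally, $\alpha\ge e^{-L}$ and $\varepsilon\le c$ give

$$\alpha e^{b^2/6}\ge e^{L/(6000\varepsilon)-L}\ge10\,e^{cL/\varepsilon}=10Q.\qquad\square$$

*Proof of Theorem 2.* For each $q$ in the collection, let $f$ be the density of its absolutely continuous part with respect to $U$. Put

$$A=\{x:\ e^{-102\varepsilon}\le|x|\le1,\ f(x)\le e^{100m}\}.$$

Call $q$ *spread* if $\int_Af\,\mathrm dU\ge1/4$. In that case, let $\mu_q$ be the normalization of $f\mathbf 1_A\,\mathrm dU$. This measure does not depend on $V$, and its density is at most $4e^{100m}\le e^{d/16}$.

By Lemma 13 and a union bound, every spread $q$ has $\mu_q(S)>4\alpha$, except with probability $2^Qe^{-10Q}\le0.01$. Each such $q$ then has $q(S)>\alpha$.

It remains to show that every solution of (1) is spread when $U(V)\ge e^{-40m}$. The Gaussian density varies by a factor of at most $e^{1/2}$ on $B(1)$. Thus $\mathrm dp^V/\mathrm dU\le e^{40m+1/2}$, and a solution satisfies

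$$\mathrm{KL}(q^V\|U)\le41m+\tfrac12.$$

The negative part of $\log(\mathrm dq^V/\mathrm dU)$ has $q^V$-expectation at most $1/e$. Also $f\le\mathrm dq^V/\mathrm dU$ on $V$. Markov's inequality therefore gives $q^V(f>e^{100m})\le0.42$. Since $U(|x|<e^{-102\varepsilon})=e^{-102m}$,

$$\int_Af\,\mathrm dU\ge0.58\,(1-\alpha)-e^{-2m}\ge\tfrac14.$$

By Lemma 12, the collection contains a solution with probability at most $0.12$. After conditioning on $B(1/d)\subseteq V$, this probability is still less than $1/4$.

An algorithm with fixed random coins and at most $Q$ binary queries has at most $2^Q$ possible outputs. Averaging over its coins gives the query bound. □

## D GAUSSIAN CORRECTIONS ON THE CUBE

*Proof of Claim 1.* A degenerate Gaussian has infinite divergence from $p$, so assume $q$ is nondegenerate. Let $\sigma_i^2$ be the variance of coordinate $i$ given the earlier coordinates. Conditionally on those coordinates, it lies in $[-1,1]$ with probability at most $1-2\overline\Phi(1/\sigma_i)$. Hence $q(V)\ge1/2$ implies

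$$\sum_i2\overline\Phi(1/\sigma_i)\le\log2.$$

Every $\sigma_i$ is therefore at most $3$. All but $\sqrt d$ indices have $\overline\Phi(1/\sigma_i)\le d^{-1/2}$, and hence $\sigma_i=O(1/\sqrt{\log d})$. The covariance of $q$ has determinant $\prod_i\sigma_i^2$, so

$$\mathrm{KL}(q\|p)\ge\sum_i\log\frac1{\sigma_i}-\frac d2\ge\frac d2\log\log d-O(d).\qquad\square$$
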